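# PCA Universality in Total Variation for Dependent HDLSS Data under a Poincaré Inequality and Small Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the joint distribution of the output of Principal Component Analysis (PCA) for $n$ observations in dimension $d\gg n$. Neither normality, independence of the variables, nor a mixing condition is assumed. The covariance matrix has a fixed number of spikes, of any size, and its other eigenvalues are equal. The sphered observation is the sum of a vector satisfying a Poincaré inequality with constant $d^{o(1)}$ and an independent Gaussian error, whose variance may be as small as $d^{-o(1)}$. The Poincaré assumption covers every log-concave distribution. We replace the noise part of each observation by a uniformly directed vector of the same length. We prove that this changes the joint law of the dual covariance matrix and the true scores by $o(1)$ in total variation. This holds for $n\le d^{1/2-\varepsilon}$ in general, and for $n\le d^{1-\varepsilon}$ when the noise is symmetric given the scores. Both exponents are best possible. In these ranges the sample eigenvalues, angles and scores, as well as minimax risks for bounded invariant losses, behave as they do under spherical noise.

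**Key Words:** Dual covariance matrix; HDLSS; Log-concave distribution; Poincaré inequality; Principal component analysis; Total variation; Universality.

## 1. Introduction

In High Dimension, Low Sample Size (HDLSS) data the variables are usually dependent and non-Gaussian. PCA of such data is computed from the $n\times n$ dual covariance matrix. A basic question is which features of the population affect the distribution of this matrix.

Hall et al. (2005) and Jung and Marron (2009) described its first-order behavior under mixing conditions. Yata and Aoshima (2009) pointed out that such conditions rely on an ordering of the variables, which many data do not have. They gave sample sizes that make PCA consistent under fourth moment bounds alone. Later developments include Yata and Aoshima (2012), Shen et al. (2016) and Nakayama (2026). For dependent variables, random matrix theory supplies limiting spectral distributions (El Karoui, 2009; Pajor and Pastur, 2009) and, for unconditional log-concave vectors, edge fluctuations (Bao and Xu, 2022). Each of these results concerns particular statistics.

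An approximation in total variation would cover all statistics at once. Jiang and Li (2015) and Bubeck et al. (2016) approximated a Wishart matrix by a Gaussian symmetric matrix when $d\gg n^3$. Bubeck and Ganguly (2018) extended this, up to logarithms, to the off-diagonal part for data with i.i.d. log-concave entries. Chételat and Wells (2019) treated larger $n$ for Gaussian data, and Nourdin and Zheng (2018) treated correlated Gaussian data in the Wasserstein distance. To our knowledge, the published total variation results do not cover a general class of dependent non-Gaussian variables beyond $n=d^{1/3}$.

In this paper we replace mixing by a Poincaré inequality, which refers to no ordering and no coordinate system. We assume equal noise eigenvalues and a small Gaussian error. For symmetric noise and $n\le d^{1-\varepsilon}$, we show that the sphered population affects the dual covariance matrix asymptotically only through the joint law of the leading scores and the length of the noise. Without symmetry the same is true for $n\le d^{1/2-\varepsilon}$. Lower bounds show that both exponents are sharp.

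## 2. HDLSS setting

Let $X=[x_1,\dots,x_n]$ be a $d\times n$ matrix whose columns are i.i.d. with mean zero and covariance matrix $\Sigma=H\Lambda H^T$. Here $H=[h_1,\dots,h_d]$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. We use the spiked model of Johnstone (2001):
$$\lambda_1\ge\dots\ge\lambda_m\ge\lambda_{m+1}=\dots=\lambda_d=c>0. \tag{1}$$
The integer $m\ge0$ is fixed. The spikes are arbitrary, so power spikes $\lambda_i=a_id^{\alpha_i}$ are included.

Let $z_a=\Lambda^{-1/2}H^Tx_a$ and $Z=[z_1,\dots,z_n]$. A generic column $z$ is *sphered*: it has mean zero and identity covariance. Put $p=d-m$ and write $z=(s,w)$, with *scores* $s\in\mathbb R^m$ and *noise* $w\in\mathbb R^p$. Let $Z_1=[s_1,\dots,s_n]$, $Y=[w_1,\dots,w_n]$ and $W=Y^TY$. The dual covariance matrix is
$$S_D=n^{-1}X^TX=n^{-1}\{Z_1^T\mathrm{diag}(\lambda_1,\dots,\lambda_m)Z_1+cW\}. \tag{2}$$

We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. Let $r=|w|$ and $\theta=w/r$, with $\theta=0$ if $r=0$. The *spherical version* of $z$ is $z^*=(s,ru)$, where $u$ is uniform on the unit sphere of $\mathbb R^p$ and independent of $z$. Let $Z^*$, $Z_1^*$ and $W^*$ be formed from $n$ independent copies of $z^*$. We study the total variation distance
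$$\Delta_n=d_{TV}\big((Z_1,W),(Z_1^*,W^*)\big).$$

Two conditions are used.

**(P)** $\mathrm{Var}\,f(z)\le K\,E|\nabla f(z)|^2$ for every square integrable $C^1$ function $f$.

**(G)** $z=\sqrt{1-\delta}\,\xi+\sqrt\delta\,g$ for some $\delta\in(0,1)$, where $\xi$ is sphered and satisfies (P), and $g\sim N(0,I_d)$ is independent of $\xi$.

Necessarily $K\ge1$, and (G) implies (P). Condition (P) is preserved by rotations and by products. It holds for every $\sqrt K$-Lipschitz image of a standard Gaussian vector. By Klartag (2023), it holds with $K\le C\log d$ for every sphered log-concave vector, such as the uniform distribution on a convex body.

We measure asymmetry by
$$b(z)=\min\{1,\beta_1\}+\beta_3/d,\qquad \beta_1=p\,E|E(\theta\mid s,r)|^2,\qquad \beta_3=|Ew^{\otimes3}|^2. \tag{3}$$
Here $\beta_3$ is the skewness of $w$ in the sense of Mardia (1970). Under (P) we have $\mathrm{Var}(w^TTw)\le4K|T|^2$ for every matrix $T$. Hence $\beta_3\le4Kp$ and $b(z)\le5K$. We say that the noise is *symmetric* if $(s,w)$ and $(s,-w)$ have the same law. Then $b(z)=0$.

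## 3. Spherical approximation of the dual covariance matrix

Call a function $F(Z)=F(Z_1,Y)$ *invariant* if $F(Z_1,OY)=F(Z_1,Y)$ for all orthogonal $O$. Our first theorem needs no Gaussian error.

**Theorem 1.** *Let $0<\varepsilon<1$. There are constants $C$ and $R$, depending only on $\varepsilon$ and $m$, with the following property. Assume (P), $d\ge C$ and $n\le d^{1-\varepsilon}$. If $F$ is an invariant $C^R$ function with $\sup|\nabla^jF|\le1$ for $j=0,\dots,R$, then*
$$|EF(Z)-EF(Z^*)|\le(K\log d)^C\Big(\frac nd+\frac{n\,b(z)}{\sqrt d}\Big). \tag{4}$$

**Theorem 2.** *Let $0<\varepsilon<1$. There is a constant $C=C(\varepsilon,m)$ such that, under (G), $d\ge C$ and $n\le d^{1-\varepsilon}$,*
$$\Delta_n\le\Big(\frac{K\log d}{\delta}\Big)^C\Big(\frac nd+\frac{n\,b(\xi)}{\sqrt d}\Big). \tag{5}$$
*In particular, if $K/\delta=d^{o(1)}$, then $\Delta_n\to0$ under either of the conditions:*

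(i) $d\to\infty$ *and* $n\le d^{1/2-\varepsilon}$;

(ii) $d\to\infty$, $n\le d^{1-\varepsilon}$ *and the noise of $\xi$ is symmetric.*

**Corollary 1.** *Let $z$ be formed as in (G) from any sphered log-concave $\xi$, with $\delta=d^{-o(1)}$. Then $\Delta_n\to0$ under (i) or (ii).*

Next we give lower bounds. For $j=3,4$, let $\gamma_j$ be the squared norm of the projection of $Ew^{\otimes j}$ on the traceless symmetric tensors, and let $\tau_j=n\gamma_jd^{-j/2}$.

**Theorem 3.** *There is a constant $C=C(m)$ such that, under (P), $d\ge C$ and $n\ge2$, the following hold for $j=3,4$:*
$$\Delta_n\ge1-(K\log d)^C(1+n/d)\tau_j^{-2},$$
$$\Delta_n\ge(K\log d)^{-C}\min\{1,\tau_j\}-d^{-2}\qquad\text{if }n\le d.$$

**Remark 1.** If $w$ has i.i.d. coordinates with cumulants $k_j$, then $\gamma_j=k_j^2\,p(p-1)/(p+2)$. Fix $\delta$. When $\xi$ has i.i.d. centered exponential coordinates, $\Delta_n\to1$ for $n\ge d^{1/2+\varepsilon}$. When $\xi$ is uniform on a cube, $\Delta_n=d^{o(1)}n/d$ for $2\le n\le d^{1-\varepsilon}$, and $\Delta_n\to1$ for $n\ge d^{1+\varepsilon}$. Thus the exponents in (i) and (ii) are sharp, and the rate $n/d$ is sharp up to logarithms.

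**Remark 2.** The fourth moment bounds of Yata and Aoshima (2009) cannot replace (P). Let $m=0$, and let $\xi$ equal $\sqrt2(g',0)$ or $\sqrt2(0,g')$ with probability $1/2$ each, where $g'\sim N(0,I_{d/2})$. The resulting $z$ is symmetric, has bounded fourth moments and satisfies $|z|^2/d\to1$ in probability. However, $\sqrt d\,\theta_1^T\theta_2$ converges to the equal mixture of $N(0,1\pm(1-\delta)^2)$. So even $\Delta_2$ does not tend to zero.

**Remark 3.** Bubeck and Ganguly (2018) need independent entries and $d\gg n^3\log^2d$, but no Gaussian error. We do not know whether Corollary 1 holds with $\delta=0$, or whether (ii) can be weakened to $n=o(d)$ for bounded $K/\delta$. For one-dimensional projections of a single vector, rates near $1/d$ under a Poincaré inequality were found by Bobkov et al. (2020).

**Remark 4.** If $s$ is independent of $w$, one may apply Theorem 2 to $w$ alone, with $m=0$. No further assumption on $s$ is then needed.

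## 4. Distribution of eigenvalues

Let $S_D=\sum_{i=1}^n\hat\lambda_i\hat u_i\hat u_i^T$ be the eigen-decomposition, with signs fixed by a measurable rule. In this section and the next we assume (G), so that Theorem 2 bounds $\Delta_n$ whenever $n\le d^{1-\varepsilon}$.

**Corollary 2.** *Under (1), the joint law of $(\hat\lambda_i,\hat u_i)_{i\le n}$ changes by at most $\Delta_n$ in total variation when $z$ is replaced by $z^*$. This holds for all values of the spikes.*

**Corollary 3.** *Let $m=0$. Rescale the observations to have independent $\chi_d$ lengths, drawn independently of the data, and call the result $\tilde X$. The law of $\tilde X^T\tilde X$ is within $\Delta_n$ of the Wishart law $W_n(d,I_n)$ in total variation.*

**Remark 5.** Corollary 2 includes spikes too small for the consistency theorems of Yata and Aoshima (2009). Corollary 3 applies to any test of sphericity based on $\tilde X^T\tilde X$. If the test is calibrated for Gaussian data, its size is correct within $\Delta_n$, and no limit theorem for its statistic is needed.

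## 5. PC directions and PC scores

The sample PC directions are $\hat h_i=(n\hat\lambda_i)^{-1/2}X\hat u_i$, and the sample PC scores are $\hat h_i^Tx_a$.

**Corollary 4.** *Corollary 2 remains true if one adjoins all inner products $h_k^T\hat h_i$, all sample scores $\hat h_i^Tx_a$ and all true scores $h_k^Tx_a$, for $k\le m$ and $i,a\le n$.*

The approximation also applies to procedures other than PCA. Let $H_1=[h_1,\dots,h_m]$, and let the orthogonal group act measurably on a space of decisions $\alpha$. A loss $\mathcal L(\alpha;\Lambda,H_1,Z_1)\in[0,1]$ is *invariant* if it is unchanged when $(\alpha,H_1)$ is replaced by $(O\alpha,OH_1)$. Examples are the squared sine of the angle to $h_k$, truncated errors for eigenvalues or scores, and the error of a test about $\Lambda$.

**Theorem 4.** *Assume (1). If $H$ is Haar distributed and independent of $Z$, the law of $(X,H_1,Z_1)$ changes by at most $\Delta_n$ in total variation when $z$ is replaced by $z^*$. Consequently, for any invariant loss, the minimax risks under $z$ and $z^*$ differ by at most $\Delta_n$. Here procedures may be randomized, and the maximum is over all $H$ and any given set of $\Lambda$ satisfying (1).*

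**Remark 6.** The procedures in Theorem 4 may use the law of $z$. So, in the ranges of Theorem 2 and with unknown eigenvectors, even complete knowledge of the dependence gives no asymptotic advantage over the spherical model.

The equality of the noise eigenvalues can be dropped for most orientations of the sphered vector.

**Corollary 5.** *Define $z^*$ and $\Delta_{2n}$ with $m=0$. Let $O$ be a Haar orthogonal matrix independent of $Z$. For every covariance matrix $\Sigma$ and every Borel set $\mathcal B$ of $d\times n$ matrices,*
$$E\big\{\Pr(\Sigma^{1/2}OZ\in\mathcal B\mid O)-\Pr(\Sigma^{1/2}Z^*\in\mathcal B)\big\}^2\le3\Delta_{2n}.$$

**Remark 7.** The columns of $\Sigma^{1/2}Z^*$ are elliptical. Corollary 5 is a many-sample counterpart of the central limit theorem for convex bodies (Klartag, 2007), which concerns typical marginals of one vector.

## Appendix

We follow the generator form of Stein's method (Barbour, 1990), rotating the observations independently. The main step is Lemma 5, which reduces a smooth function of about $n^2/2$ inner products to a polynomial of bounded degree. Lemma 6 treats polynomials by a low-degree likelihood ratio calculation; see Kunisky et al. (2019) for that technique. The use of mean derivatives and iterated functional inequalities follows Adamczak and Wolff (2015) and Fathi (2021). The symmetrization in Lemmas 1 and 8 is that of Huang and Tropp (2021).

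Throughout, $d$ is large, $L=K\log d$ and $q=\lceil\log d\rceil$. Except in the proof of Theorem 3, the estimates assume $n\le d^{1-\varepsilon}$. We write $x\lesssim y$ for $x\le L^Cy$, where $C$ depends only on $\varepsilon$, $m$ and the fixed degrees and orders in the statement. Put $\|f\|_q=(E|f|^q)^{1/q}$. Lemmas 1–3 also hold, with the same proofs, for any fixed multiple of $q$.

All functions and their derivatives have polynomial growth. Since (P) gives exponential moments, we may differentiate under expectations. The function $|w|$ is admitted in (P) by approximating it with $(|w|^2+\eta)^{1/2}$.

We use three known facts.

- **(F1)** Real martingale differences satisfy $\|\sum D_a\|_q^2\le(q-1)\sum\|D_a\|_q^2$ (Rio, 2009).
- **(F2)** Independent nonnegative definite $p\times p$ matrices satisfy
$$\big\|\,\|{\textstyle\sum}A_a\|\,\big\|_q\le C\|{\textstyle\sum}EA_a\|+C(q+\log p)\big\|\max_a\|A_a\|\big\|_q$$
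(Chen et al., 2012, Theorem A.1).
- **(F3)** On a compact connected manifold with Ricci curvature at least $\kappa>0$, the semigroup $P_t$ generated by the Laplacian satisfies $|\nabla P_tf|\le e^{-\kappa t}P_t|\nabla f|$. It also satisfies $\|P_tf\|_k\le\|f\|_2$ for normalized volume when $e^{2\kappa t}\ge k-1$ (Bakry et al., 2014).

Let $\nu$ be the law of $w$ and let $B=31m+40$. To allow for later conditioning, in Lemmas 1–7 the vectors $w_a$ are independent with possibly different laws $\nu_a$. The density of each $\nu_a$ with respect to $\nu$ takes values in
$$[d^{-B},d^B]. \tag{6}$$

We write $E^*$ and $\|\cdot\|_{2,*}$ when each $w_a$ is replaced by its spherical version. These versions satisfy (6) relative to the law $\nu^*$ of $ru$, which is sphered. As in Bobkov (2003),
$$\mathrm{Var}f(ru)=E_u\mathrm{Var}_rf+\mathrm{Var}_uE_rf\le\Big(K+\frac{p}{p-1}\Big)E|\nabla f(ru)|^2.$$
Here we used the spectral gap $p-1$ of the sphere and the Cauchy–Schwarz inequality. Hence Lemmas 1–3 hold under $E^*$ too.

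The *mean derivatives* of $f$ are the tensors $E\nabla^jf$, $j\ge0$. For a polynomial they are related to the coefficients by an invertible triangular system. Thus any finite family of symmetric tensors, followed by zeros, is the family of mean derivatives of exactly one polynomial.

**Lemma 1.** *For vector-valued $f$:*

(i) $\|f(w_a)-Ef(w_a)\|_q\lesssim\|\nabla f(w_a)\|_q$.

(ii) *If $f$ is a polynomial in $Y$ of fixed degree, then $\|f-Ef\|_q\lesssim\sum_{j\ge1}|E\nabla^jf|$. This holds for every $n$.*

*Proof.* First let $\nu_a=\nu$. Put $\zeta=f(w)-f(w')$, with $w'$ an independent copy. The vector $|\zeta|^{q/2-1}\zeta$ has mean zero. Applying (P) on $\nu\otimes\nu$ to its coordinates gives
$$E|\zeta|^q\le K(q/2)^2E\,|\zeta|^{q-2}\big(|\nabla f(w)|^2+|\nabla f(w')|^2\big).$$
The inequalities of Hölder and Jensen give $\|f-Ef\|_q\le q\sqrt K\|\nabla f\|_q$. By (6), the norms of $L^q(\nu)$ and $L^q(\nu_a)$ differ by a factor of at most $e^B$. Recentering costs a factor 2, and (i) follows.

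For real $f$, apply (F1) to the martingale that reveals the columns one at a time, and apply (i) conditionally. With Minkowski's inequality this gives
$$\|f-Ef\|_q^2\lesssim\sum_{i,a}\|\partial f/\partial w_{ia}\|_q^2.$$
Induction on the degree bounds the right side by $L^C\sum_{j\ge1}|E\nabla^jf|^2$. Summing over the coordinates of $f$ proves (ii). □

**Lemma 2.** *Let $\sigma=1+p^{-1/2}\|Y\|$, and let $T$ be a deterministic tensor of fixed order $j$ on $\mathbb R^p$.*

(i) *$\|\langle T,w_a^{\otimes j}\rangle\|_q^2\lesssim p^{\lfloor j/2\rfloor}|T|^2$. If $T$ is symmetric and traceless, $p^{\lfloor j/2\rfloor}$ may be replaced by $p^{\lfloor j/3\rfloor}$, and for $j=3$ also by $1+\beta_3$.*

(ii) *$\||w_a|-\sqrt p\|_q\lesssim1$ and $\|\sigma\|_q\lesssim1$.*

(iii) *Let $Y'$ consist of a fixed subset of the columns of $Y$. Applying $p^{-1/2}Y'^T$ to $l$ indices of $T$ gives a tensor of $L^2$ norm $\lesssim(n/p)^{l/4}|T|$.*

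*Proof.* For (i) we may take $\nu_a=\nu$, by (6), and $T$ symmetric. Let $M_j$ and $\kappa_j$ be the moment and cumulant tensors of $\nu$. Define the Appell polynomials $A_j$ by
$$e^{t^Tw}/Ee^{t^Tw}=\sum_j\langle t^{\otimes j},A_j(w)\rangle/j!.$$
The only nonzero mean derivative of $\langle T,A_j\rangle$ is $j!\,T$. Its $L^2$ norm is therefore $\lesssim|T|$ by Lemma 1. Multiplying the generating function by $e_i^Tw$ and taking expectations gives $\langle\kappa_{j+1},e_i\otimes T\rangle=E\,(e_i^Tw)\langle T,A_j\rangle$. Hence
$$|\kappa_j|\lesssim\sqrt p\qquad(j\ge2). \tag{7}$$

By Lemma 1, $\|\langle T,w^{\otimes j}\rangle\|_q\lesssim\sum_{i=0}^j|T(M_i,\cdot)|$, where $T(M_i,\cdot)$ is the contraction over $i$ indices. Expand $M_i$ as a sum over partitions of tensor products of cumulants. Singletons contribute zero, so at most $\lfloor j/2\rfloor$ blocks occur. If $T$ is traceless, pairs also contribute zero because $\kappa_2=I$, so at most $\lfloor j/3\rfloor$ blocks occur. For $j=3$ only $i=0$ and $i=3$ then remain. This proves (i).

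The first bound in (ii) follows from Lemma 1(i) under $\nu$, from $0\le p-(E_\nu|w|)^2\le K$, and from (6). For the second, apply (F2) to $w_aw_a^T$. We have $\|Ew_aw_a^T\|\lesssim1$ by (i), and $\|\max_a|w_a|^2\|_q\lesssim n^{1/q}p\lesssim p$.

For (iii) it suffices to treat $j=l$ and then sum over the unused indices. Consider column labels $(a_1,\dots,a_l)$ whose distinct values have multiplicities $k_1,\dots,k_t$. Second moment operators of independent vectors tensorize. So (i) gives
$$E\langle T,w_{a_1}\otimes\dots\otimes w_{a_l}\rangle^2\lesssim|T|^2\prod_ip^{\lfloor k_i/2\rfloor}.$$
There are at most $n^t$ tuples with each pattern, and $np^{\lfloor k/2\rfloor}\le p^k(n/p)^{k/2}$. Summing proves (iii). □

Let $v=v(Y)=(p^{-1/2}w_a^Tw_b)_{a<b}$. For a function $\phi(v)$, we write $\partial^i\phi$ for derivatives in $v$, $\nabla^j\phi$ for derivatives of $\phi(v(Y))$ in $Y$, and $\nabla_a$ for differentiation in $w_a$. Put $[\phi]_R=\max_{i\le R}\|\partial^i\phi\|_{2q}$.

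The first and second derivatives of $v$ are the linear maps
$$\mathcal JA=p^{-1/2}(A^TY+Y^TA)_{a<b},\qquad \mathcal K(A\otimes A')=p^{-1/2}(A^TA'+A'^TA)_{a<b}.$$
We have $\|\mathcal J\|\le2\sigma$. The rows of $\mathcal K$ are orthogonal with squared length 2, so $\|\mathcal K\|\le\sqrt2$. Also $|\nabla(\mathcal JA)|^2=(n-1)|A|^2/p$ for determinist $A$. The chain rule reads
$$\langle T,\nabla^j\phi\rangle=\sum_\pi\big\langle(\mathcal J^{\otimes l}\otimes\mathcal K^{\otimes h})T^\pi,\ \partial^{l+h}\phi\big\rangle. \tag{8}$$
Here $\pi$ runs over partitions of the $j$ indices into $l$ singletons and $h$ pairs, and $T^\pi$ is $T$ reordered accordingly. In particular,
$$|\nabla^j\phi|\lesssim\sigma^j\max_{1\le i\le j}|\partial^i\phi|\qquad(j\ge1). \tag{9}$$

**Lemma 3.** *A vector-valued polynomial $P(v)$ of fixed degree satisfies $\|P-EP\|_q\lesssim\sum_{i\ge1}|E\partial^iP|$.*

*Proof.* By Lemma 1(ii), (9) and Lemma 2(ii), the left side is $\lesssim\sum_{i\ge1}\|\partial^iP\|_2$. Use induction on the degree. □

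**Lemma 4.** *Fix $D,N\ge1$. For real $\phi(v)$, let $\Pi\phi$ be the polynomial in $Y$ defined as follows. Its mean derivative $E\nabla_1^{j_1}\cdots\nabla_n^{j_n}\Pi\phi$ equals that of $\phi$ if all $j_a<N$ and at most $D$ of the $j_a$ are nonzero. Its other mean derivatives are zero. Then every monomial $\psi$ in the entries of $Y$, of degree at most $D$, satisfies*
$$|E\psi(\phi-\Pi\phi)|\lesssim(n/p)^{N/4}[\phi]_{DN}.$$

*Proof.* The case $\psi=1$ is immediate. Otherwise write $\psi=\prod_{i=1}^t\psi_i(w_{a_i})$, with distinct $a_i$ and $t\le D$.

For a function $f$ of $w_{a_i}$, let $\mathcal Tf$ be the polynomial of degree less than $N$ that has the same mean derivatives of orders less than $N$. Using Lemma 1(i) $N$ times gives $\|f-\mathcal Tf\|_q\lesssim\|\nabla^Nf\|_q$. Put $\mathcal E_if=E\psi_if$ and $\mathcal E_i^0f=E\psi_i\mathcal Tf$. By Lemma 1(ii), there are deterministic tensors with $|T_{ij}|\lesssim1$ such that
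$$\mathcal E_i^0f=\sum_{j<N}\langle T_{ij},E\nabla^jf\rangle,\qquad|(\mathcal E_i-\mathcal E_i^0)f|\lesssim\|\nabla^Nf\|_q. \tag{10}$$

Integrate out the columns not occurring in $\psi$. Then $E\psi\phi=\mathcal E_1\cdots\mathcal E_t\phi$. The polynomial $\Pi\phi$ has degree less than $N$ in each column. Hence
$$E\psi\Pi\phi=\mathcal E_1^0\cdots\mathcal E_t^0\Pi\phi=\mathcal E_1^0\cdots\mathcal E_t^0\phi.$$
Change the factors one at a time. The difference becomes a bounded number of terms $(\mathcal E_i-\mathcal E_i^0)f$, where $a=a_i$ and
$$f(w_a)=E\big\{\psi_{i+1}\cdots\psi_t\,\langle T',\nabla^j\phi\rangle\mid w_a\big\},\qquad|T'|\lesssim1,\quad j\le(D-1)N.$$

Let $T$ be a deterministic symmetric unit tensor of order $N$ in column $a$. Apply (8) to $T\otimes T'$. A pair formed by two indices of $T$ contributes zero, because $v$ is affine in $w_a$. On a singleton index of $T$, the map $\mathcal J$ acts as $p^{-1/2}Y_{-a}^T$, where $Y_{-a}$ omits column $a$. A pair joining $T$ to $T'$ acts as $p^{-1/2}$ times a contraction over $\mathbb R^p$. The norm of a contraction between two tensors is at most the product of their norms. The remaining indices of $T'$ are acted on by maps of norm at most $2\sigma$. Therefore
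$$|\langle T\otimes T',\nabla_a^N\nabla^j\phi\rangle|\lesssim\Xi_T\,\sigma^j\max_{k\le DN}|\partial^k\phi|,$$
where
$$\Xi_T=\sum_{l=0}^Np^{-(N-l)/2}\big|\big((p^{-1/2}Y_{-a}^T)^{\otimes l}\otimes I\big)T\big|.$$

The variable $\Xi_T$ is independent of $w_a$, and $\|\Xi_T\|_2\lesssim(n/p)^{N/4}$ by Lemma 2(iii). Fix $w_a$, apply the Cauchy–Schwarz inequality, and then take the supremum over $T$. This gives
$$|\nabla^Nf(w_a)|\lesssim(n/p)^{N/4}\,E\Big\{\big(\psi_{i+1}\cdots\psi_t\,\sigma^j\max_{k\le DN}|\partial^k\phi|\big)^2\Bigm|w_a\Big\}^{1/2}.$$
Take $L^q$ norms, and use Hölder's inequality, Lemmas 1–2 and (10). □

**Lemma 5.** *Fix $D,k\ge1$. There is $R=R(D,k,\varepsilon)$ with the following property. If $E\partial^i\phi=0$ for $0\le i\le R$, then*
$$|E\psi\,\partial^i\phi|\lesssim p^{-k}[\phi]_R$$
*for $i\le2$ and every monomial $\psi$ in $Y$ of degree at most $D$.*

*Proof.* Normalize $[\phi]_R=1$, and put $\mu(t)=\max_{i+j\le t}|E\nabla^j\partial^i\phi|$. By (9), $\mu(t)\lesssim1$ for $t\le R$.

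Let $\Psi$ be a tensor-valued polynomial in $Y$ of degree at most $t$. Suppose that the absolute values of all its coefficients have sum at most $p^{c_t}$, with $c_t$ depending only on $t$. Choose $N$ so large that $p^{c_t}(n/p)^{N/4}\lesssim p^{-k}$, and put $t'=t+tN$. Suppose $R\ge t'$.

For $i\le t$, apply Lemma 4, with degree bound $t$, to each monomial of $\Psi$ and each coordinate of $\partial^i\phi$. This replaces $\partial^i\phi$ by $\Pi\partial^i\phi$ with total error $\lesssim p^{-k}$. The latter tensor has mean zero, and its $L^2$ norm is $\lesssim\mu(t')$ by Lemma 1(ii). Hence
$$|E\langle\Psi,\partial^i\phi\rangle|\lesssim\|\Psi-E\Psi\|_2\,\mu(t')+p^{-k}. \tag{11}$$

Now let $i+j\le t$ and let $T$ be a unit tensor. By (8), $\langle T,E\nabla^j\partial^i\phi\rangle$ is a bounded number of terms of the form (11), with
$$\Psi=(\mathcal J^{\otimes l}\otimes\mathcal K^{\otimes h}\otimes I)T^\pi.$$
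These polynomials satisfy the coefficient bound, since $n\le p$. Every derivative of $\Psi$ of positive order replaces at least one factor $\mathcal J$ by the constant map $A\mapsto\nabla(\mathcal JA)$. That map has norm at most $\sqrt{n/p}$, and the other factors have norm at most $2\sigma$. So Lemmas 1(ii) and 2(ii) give $\|\Psi-E\Psi\|_2\lesssim\sqrt{n/p}$. We obtain
$$\mu(t)\lesssim\sqrt{n/p}\,\mu(t')+p^{-k}. \tag{12}$$

Since $n/p\le2d^{-\varepsilon}$, iterating (12) $\lceil2k/\varepsilon\rceil$ times gives $\mu(t)\lesssim p^{-k}$. This requires $R$ to exceed finitely many orders, which depend only on $t$, $k$ and $\varepsilon$. Finally, apply (11) with $\Psi$ equal to $\psi$ times a unit tensor. □

Write $r_a=|w_a|$ and let $\theta_a$ be the direction of $w_a$. Define
$$\beta_{1a}=p\,E|E(\theta_a\mid r_a)|^2,\qquad\Theta=\sum_{a=1}^n\Big(\frac1p+\frac{\min\{1,\beta_{1a}\}}{p^{1/2}}+\frac{\beta_3}{p^{3/2}}\Big).$$

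**Lemma 6.** *Suppose $\Theta\le1$. Every vector-valued polynomial $Q(Y)$ of fixed degree that is invariant under $Y\mapsto OY$ satisfies*
$$|EQ-E^*Q|\lesssim\Theta\,\|Q-E^*Q\|_{2,*}.$$

*Proof.* It suffices to treat real $Q$, of degree at most $D$ with $D\ge2$. Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$. Its dimension is of order $p^j$.

In $L^2(\nu_a^*)$, the polynomials in $w_a$ of degree at most $D$ form an orthogonal sum $\bigoplus_{j\le D}\mathcal U_{aj}\otimes\mathcal H_j$. Here $\mathcal U_{aj}$ is spanned by the powers $r^j,r^{j+2},\dots$ of degree at most $D$. A polynomial that vanishes $\nu_a^*$-a.e. vanishes on almost every sphere, and hence $\nu_a$-a.e. The measures $\nu_a$ and $\nu_a^*$ have the same radial law. So integration against $\nu_a$ is represented on this space by an element $1+f_a$, where $f_a=\sum_{j=1}^Df_{aj}$ and $f_{aj}\in\mathcal U_{aj}\otimes\mathcal H_j$.

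We first bound $f_{aj}$. A unit element of $\mathcal H_j$ has the form $y(\theta)=\langle T,\theta^{\otimes j}\rangle$, where $T$ is symmetric and traceless and $|T|^2=p(p+2)\cdots(p+2j-2)/j!$. Treating $r\ge\sqrt p/2$ and $r<\sqrt p/2$ separately gives
$$|y(\theta)|\le(2/\sqrt p)^j\big(|\langle T,w^{\otimes j}\rangle|+|T|\,|r-\sqrt p|^j\big).$$
For a unit $e\in\mathcal U_{aj}$ we have $|Ee(r_a)y(\theta_a)|^2\le Ey(\theta_a)^2$. When $j=1$ the left side is also at most $\beta_{1a}$. Since $\dim\mathcal U_{aj}\le D$, Lemma 2 yields
$$\|f_{aj}\|_{2,*}^2\lesssim p^{\lfloor j/3\rfloor},\qquad\|f_{a1}\|_{2,*}^2\lesssim\min\{1,\beta_{1a}\},\qquad\|f_{a3}\|_{2,*}^2\lesssim1+\beta_3. \tag{13}$$

Let $O$ be Haar distributed on $SO(p)$. Put $\Phi_{aj}(O)=E^*f_{aj}(w_a)f_{aj}(Ow_a)$ and $\Phi_a=\sum_j\Phi_{aj}$. Each $\mathcal H_j$ is absolutely irreducible. Schur orthogonality therefore gives
$$E_O\Phi_{aj}=0,\qquad\|\Phi_{aj}\|_2\le\|f_{aj}\|_{2,*}^2(\dim\mathcal H_j)^{-1/2}.$$

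Give $SO(p)$ the metric in which the generators of the coordinate plane rotations are orthonormal. Its Ricci curvature is $(p-2)/2$, and $\Phi_{aj}$ is an eigenfunction of the Laplacian with eigenvalue $-j(j+p-2)$. So (F3) gives $\|\Phi_{aj}\|_D\lesssim\|\Phi_{aj}\|_2$. Since $\lfloor j/3\rfloor-j/2\le-1$ for all $j\ge2$ except $j=3$, (13) implies
$$\sum_a\|\Phi_a\|_D\lesssim\Theta.$$

By independence, $EQ=E^*Q\prod_a(1+f_a)$. Expand the product over subsets $I$ of the columns. Subsets with more than $D$ elements contribute zero, because each monomial of $Q$ involves at most $D$ columns. Since $Q$ is invariant, each remaining product may be replaced by
$$g_I=E_O\prod_{a\in I}f_a(Ow_a).$$
The $g_I$ are orthogonal under $E^*$, and $\|g_I\|_{2,*}^2=E_O\prod_{a\in I}\Phi_a(O)$. This is zero for singletons. Hölder's inequality gives
$$\sum_{1\le\#I\le D}\|g_I\|_{2,*}^2\le\sum_{k=2}^D\Big(\sum_a\|\Phi_a\|_D\Big)^k\lesssim\Theta^2.$$
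The Cauchy–Schwarz inequality completes the proof. □

Define the generator
$$\mathcal A=p^{-1}\sum_a\sum_{k<l}\Omega_{akl}^2,\qquad\Omega_{akl}=w_{ka}\frac{\partial}{\partial w_{la}}-w_{la}\frac{\partial}{\partial w_{ka}}.$$
It is $p^{-1}$ times the sum of the spherical Laplacians in $\theta_1,\dots,\theta_n$, and it does not act on scores or lengths. By the chain rule,
$$\mathcal A\phi=\langle\Psi_1,\partial\phi\rangle+\langle\Psi_2,\partial^2\phi\rangle, \tag{14}$$
where $\Psi_1=-2(1-p^{-1})v$ and $\Psi_2=p^{-1}\sum_{a,k<l}(\Omega_{akl}v)^{\otimes2}$. These polynomials have degree at most 4, and the absolute values of their coefficients sum to at most a fixed power of $p$. Moreover $|\Psi_2|\le\mathrm{tr}\,\Psi_2\le p^{-2}|Y|^4$.

**Lemma 7.** *There is $R=R(\varepsilon)\ge3$ such that, if $\Theta\le1$ and $\sup|\partial^i\phi|\le1$ for $i\le R$, then $|E\mathcal A\phi|\lesssim\Theta$.*

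*Proof.* Let $P(v)$ be the polynomial of degree at most $R$ with $E\partial^iP=E\partial^i\phi$ for $i\le R$. Lemma 3 gives $[P]_R\lesssim1$. For $R$ large enough, Lemma 5 and (14) give
$$|E\mathcal A(\phi-P)|\lesssim p^{-1}\le\Theta.$$

Apply Lemma 6 to $\partial^iP$, and then Lemma 3 under $E^*$. We obtain
$$|E^*\partial^iP|\lesssim1+\sum_{i'>i}|E^*\partial^{i'}P|.$$
Downward induction on $i$ shows that all these means are $\lesssim1$. Hence $\|P\|_{2,*}\lesssim1$.

Decompose $P$ orthogonally by its harmonic degrees $(j_1,\dots,j_n)$, which satisfy $\sum_aj_a\le2R$. On each component, $\mathcal A$ is multiplication by $-\sum_aj_a(j_a+p-2)/p$. So $E^*\mathcal AP=0$ and $\|\mathcal AP\|_{2,*}\lesssim1$. Lemma 6 now gives $|E\mathcal AP|\lesssim\Theta$. □

From here on the columns of $Z$ are again i.i.d.

**Lemma 8.** *Let $\mathcal G=\{\|W-pI\|\le p/2\}$.*

(i) $\Pr(\mathcal G^c)\lesssim d^{-20}$.

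(ii) *For $F$ as in Theorem 1, there is a function $\phi$ of an $m\times n$ matrix and a symmetric $n\times n$ matrix such that $F(Z)=\phi(Z_1,p^{-1/2}W)$ in a neighborhood of $\mathcal G$. Its derivative tensors of orders at most $R$ have norm at most $C_R$ everywhere.*

*Proof.* Let $W'$ be an independent copy of $W$, let $M=W-W'$, and fix an odd $k$. Then $EM^k=0$. Summing over all entries $\omega$ of $Y$ and $Y'$,
$$\Gamma:=\sum_\omega(\partial M/\partial\omega)^2=(n+2)(W+W')+\mathrm{tr}(W+W')I.$$
By Lemma 2(ii), $\|\Gamma\|$ has $L^k$ norm $\lesssim np$.

In an eigenbasis of $M$, the derivative of $M^k$ is that of $M$ multiplied entrywise by the divided differences $(\mu_i^k-\mu_j^k)/(\mu_i-\mu_j)$ of the eigenvalues. Their squares are at most $k^2(\mu_i^{2k-2}+\mu_j^{2k-2})$. So (P), applied to each entry of $M^k$, gives
$$E\,\mathrm{tr}M^{2k}\le2Kk^2E\,\|\Gamma\|\,\mathrm{tr}M^{2k-2}.$$
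Hölder's inequality yields $E\,\mathrm{tr}M^{2k}\lesssim n(np)^k$. By the inequalities of Jensen and Markov, $\Pr(\mathcal G^c)\lesssim n(n/p)^k$. Taking $k$ large proves (i).

For (ii), fix a smooth compactly supported $\chi$ with $\chi(x)=\sqrt x$ on $[1/4,2]$. Put $G(V)=\sqrt p\,\chi(V/\sqrt p)$ and $\phi(Z_1,V)=F(Z_1,G(V))$, where $G(V)$ is padded with $p-n$ zero rows. Near $\mathcal G$ we have $G(p^{-1/2}W)=W^{1/2}$. Matrices with the same Gram matrix differ by an orthogonal map, so the asserted identity holds.

To bound the derivatives, write $\chi(x)=\int\hat\chi(t)e^{\mathrm itx}dt$. By Duhamel's formula, the $j$th derivative of $\mathrm{tr}\,AG(V)$ is a superposition of multilinear forms
$$(V_1,\dots,V_j)\mapsto\mathrm{tr}(AU_0V_1U_1\cdots V_jU_j)$$
and their permutations. The $U_i$ are unitary, and the total weight is at most $C_jp^{(1-j)/2}$. Each form has Euclidean norm at most $n^{(j-1)/2}|A|$. Since $n\le p$, the $j$th derivative of $G$, viewed as a linear map on tensors of order $j$, has operator norm at most $C_j$. The chain rule completes the proof. □

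*Proof of Theorem 1.* Let $F_t=e^{t\mathcal A}F$. This is the average of $F(Z_1,O_1w_1,\dots,O_nw_n)$ over independent Brownian rotations $O_a$ at time $t/p$. Their laws are invariant under conjugation. Hence $F_t$ is invariant and has the same derivative bounds as $F$.

By (F3) on the sphere, the gradient of $F_t$ in $\theta_a$ has norm at most $e^{-t/2}r_a$. Also, $F_t$ and $F$ have the same average over all directions. With $t_0=6\log d$ we obtain
$$|EF_{t_0}(Z)-EF(Z^*)|\le\pi nd^{-5/2}. \tag{15}$$

We next condition on the scores and lengths in a way that ensures (6). Let $\ell_a=(s_a,p^{-1/2}r_a^2)$, and partition $\mathbb R^{m+1}$ into cubes of side $\eta=d^{-20}$. Independently for each $a$, let $J_a$ be the cube containing $\ell_a$ with probability $1-\eta$. Otherwise let it be the cube containing an independent copy of $\ell_a$. Given $J=(J_1,\dots,J_n)$, the columns are independent. On $\{J_a=I\}$, the density of $z_a$ relative to its original law is
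$$\eta+(1-\eta)\,1_I(\ell_a)/\Pr(\ell_a\in I).$$

Call $J$ *regular* if each of its cubes has probability at least $d^{-B}$. For regular $J$, the conditional laws of the $w_a$ satisfy (6). Markov's inequality gives $\Pr(|\ell_a|>d^{10})\le d^{-9}$, and at most $d^{31(m+1)}$ cubes meet the ball of radius $d^{10}$. So $J$ is irregular with probability at most $2nd^{-9}$.

Let $\Theta_J$ be $\Theta$ computed from the conditional laws. Given $(s_a,r_a)$, the cube $J_a$ is independent of $\theta_a$. Jensen's inequality therefore gives $E\beta_{1a}\le\beta_1$, and
$$E\Theta_J\lesssim n/d+n\,b(z)/\sqrt d. \tag{16}$$

Apply Lemma 8(ii) to $F_t$, and regard the result as a function $\phi_t(\ell_1,\dots,\ell_n,v)$. Let $\phi_t^J(v)$ be obtained by replacing each $\ell_a$ by the center of $J_a$. Consider the event that $\mathcal G$ holds and $\ell_a\in J_a$ for all $a$. On this event, (14) and the bounds on derivatives up to order three give
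$$|\mathcal AF_t-\mathcal A\phi_t^J|\lesssim(|\Psi_1|+|\Psi_2|)\sqrt n\,\eta.$$

The complementary event has probability $\lesssim d^{-19}$. Directly from the definition of $\mathcal A$,
$$|\mathcal AF_t|\le\sum_a(p^{-1/2}r_a^2+r_a).$$
Thus $\mathcal AF_t$, $\Psi_1$, $\Psi_2$ and $\mathcal A\phi_t^J$ all have $L^2$ norm $\lesssim d^2$. By the Cauchy–Schwarz inequality, uniformly in $t$,
$$E|\mathcal AF_t-\mathcal A\phi_t^J|\lesssim d^{-7}. \tag{17}$$

Finally,
$$E(F_{t_0}-F\mid J)=\int_0^{t_0}E(\mathcal AF_t\mid J)\,dt.$$
If $J$ is regular and $\Theta_J\le1$, Lemma 7 gives $|E(\mathcal A\phi_t^J\mid J)|\lesssim\Theta_J$. For all other $J$ we use $|F_{t_0}-F|\le2$. Averaging over $J$ and using (17) gives
$$|EF_{t_0}(Z)-EF(Z)|\lesssim E\Theta_J+d^{-7}.$$
Together with (15) and (16), this proves (4). □

*Proof of Theorem 2.* Let $f$ be the indicator of an event determined by $(Z_1,W)$. Let $G$ be a $d\times n$ standard Gaussian matrix, and put
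$$F(A)=Ef(\sqrt{1-\delta}\,A+\sqrt\delta\,G).$$
Then $F$ is smooth and invariant. Gaussian integration by parts expresses $\langle T,\nabla^jF\rangle$ as $\{(1-\delta)/\delta\}^{j/2}$ times the expectation of $f$ against a Hermite polynomial. That polynomial has second moment at most $j!|T|^2$. Hence $|\nabla^jF|\le\sqrt{j!}\,\delta^{-j/2}$.

The vectors $z^*$ and $\sqrt{1-\delta}\,\xi^*+\sqrt\delta\,g$ have the same law, since both result from an independent Haar rotation of the noise part of $z$. Apply Theorem 1 to $\xi$ and $\delta^{R/2}F/\sqrt{R!}$, and take the supremum over events. This proves (5). Cases (i) and (ii) follow from $b(\xi)\le5K$ and $b(\xi)=0$, respectively. □

*Proof of Theorem 3.* Let $T^\circ$ denote the projection of $T$ on the traceless symmetric tensors. The statistic
$$U=n^{-1}p^{-j/2}\sum_{a<b}\big\langle(w_a^{\otimes j})^\circ,(w_b^{\otimes j})^\circ\big\rangle$$
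is invariant, so it is a function of $W$. We have $E^*U=0$ and
$$\tau:=EU=(n-1)\gamma_jp^{-j/2}/2\ge\tau_j/4.$$

Let $B_i$ be the linear map $T\mapsto(M_{j-i}\otimes T)^\circ$ on tensors of order $i$. Then $\|B_j\|\le1$, and $B_i=0$ when $j-i\in\{1,2\}$. When $j-i\ge3$, the cumulant expansion and (7) give $\|B_i\|\lesssim\sqrt p$, and hence $|B_i|\lesssim p^{(j-2)/2}$.

Differentiate one summand of $U$ $i$ times in $w_a$ and $i'$ times in $w_b$. Its mean derivative is a bounded multiple of $n^{-1}p^{-j/2}B_i^TB_{i'}$. The norm of this tensor is $\lesssim n^{-1}$ if $i=i'=j$, and $\lesssim n^{-1}p^{-1/2}$ otherwise. A derivative in two columns comes from one summand, and a derivative in one column comes from $n-1$ summands. Lemma 1(ii) therefore gives
$$\|U-EU\|_q\lesssim(1+n/d)^{1/2},$$
and the same bound holds under $E^*$. Chebyshev's inequality for the event $\{U>\tau/2\}$ proves the first assertion.

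For the second, couple the two versions $U$ and $U^*$ so that they differ with probability at most $\Delta_n$. For $n\le d$, Hölder's inequality gives
$$\tau\le\|U-U^*\|_q\,\Delta_n^{1-1/q}\le(\tau+L^C)\,\Delta_n^{1-1/q}.$$
Since $\Delta_n^{1-1/q}\le e^2(\Delta_n+d^{-2})$, the assertion follows.

For Remark 1, note that $\sum_ix_i^3-3|x|^2\sum_ix_i/(p+2)$ and $\sum_ix_i^4-3|x|^4/(p+2)$ are harmonic. Summing their values at the coordinate vectors gives $|(\sum_ie_i^{\otimes j})^\circ|^2=p(p-1)/(p+2)$. □

*Proof of Theorem 4.* Write $H=[H_1,H_2]$, so that
$$X=H_1\mathrm{diag}(\lambda_1,\dots,\lambda_m)^{1/2}Z_1+\sqrt c\,H_2Y.$$
Given $H_1$ and $Z$, the law of $H_2Y$ depends on $Y$ only through $W$. Thus $(X,H_1,Z_1)$ is obtained from $(Z_1,W)$ by a Markov kernel that does not depend on the law of $z$. This proves the first assertion.

Given a procedure $\hat\alpha$ for one model, use $O^T\hat\alpha(OX)$ in the other, where $O$ is an independent Haar matrix. Its risk at any $(H,\Lambda)$ is the Haar average of the risk of $\hat\alpha$ in that other model. By the first assertion, this is at most the maximum risk of $\hat\alpha$ in its own model plus $\Delta_n$. Interchanging the models completes the proof. □

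*Proof of Corollaries 1–5.* Corollary 1 follows from Theorem 2 and Klartag's bound $K\le C\log d$.

We have $\hat h_i^Tx_a=(n\hat\lambda_i)^{1/2}\hat u_{ia}$, and $h_k^T\hat h_i=\{\lambda_k/(n\hat\lambda_i)\}^{1/2}(Z_1\hat u_i)_k$ for $k\le m$. By (2), all the quantities in Corollaries 2 and 4 are therefore functions of $(Z_1,W)$. Total variation does not increase under measurable maps.

For Corollary 3, $\tilde X^T\tilde X$ is a function of $W$ and the new lengths. Under $z^*$, the columns of $\tilde X$ are independent standard Gaussian vectors.

For Corollary 5, denote the two probabilities by $P_O$ and $P_*$. With $m=0$, Theorem 4 gives $|EP_O-P_*|\le\Delta_n\le\Delta_{2n}$. Applied to $2n$ observations and the set $\mathcal B\times\mathcal B$, it gives $|EP_O^2-P_*^2|\le\Delta_{2n}$. Hence
$$E(P_O-P_*)^2=(EP_O^2-P_*^2)-2P_*(EP_O-P_*)\le3\Delta_{2n}.\qquad\square$$
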